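# On the tradeoff of buffer size and average service cost for N queues with finite state control: exactly 3N+1 asymptotic laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ integer valued queues driven by a finite communicating Markov decision process that can be operated with zero mean drift. Let $B^*(V)$ be the smallest buffer for which the excess average cost, and the fraction of slots with overflow or underflow, can both be held to $V$.

We show that as $V\downarrow0$, $B^*(V)$ is either bounded, or $\Theta\big((\log\frac1V)^{1/k}\big)$ for an integer $1\le k\le N$, or $\Theta(V^{-1/k})$ for an integer $1\le k\le 2N$. Each of these $3N+1$ laws occurs, and a finite procedure identifies the law of a given system. All nonanticipating policies are allowed, and no nondegeneracy is assumed. In particular, with two or more queues the required buffer can be unbounded and still grow more slowly than $\log\frac1V$.

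For the average queue length we obtain bounds rather than a classification, and a three queue example of order $\log\log\frac1V$.

## 1 Introduction

How long must the queues be if the average service cost is to be within $V$ of its minimum? Sukumaran [1] studies this question for single server queues with monotone policies. Four orders appear there for the average queue length: $1$, $\log\frac1V$, $1/\sqrt V$ and $1/V$. For integer valued networks, Markov arrivals, and joint control of batch size and service time, [1] gives partial results and open problems. This raises the question whether there is a complete list of orders valid for all such systems.

We find this list for systems with finitely many control states, actions and outcomes, when the backlog is measured by the buffer size. For one queue it consists of the same four orders. Each further queue adds three.

### 1.1 Methodology

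For the lower bounds we discard actions in stages. At each stage we bound the frequency of the discarded actions by that of the actions discarded earlier. A stage costs either a power of the buffer size $B$, or the reciprocal of the probability of an unfavourable run of outcomes.

The main difficulty is the matching upper bound in the second situation. We test the system against finitely many *patterns*, each of which freezes the outcomes of some actions, and plan one walk for each pattern. The controller cannot choose the outcome of a slot, but it can choose which walk that outcome advances. We show that if every pattern can be withstood for order $B^k$ frozen outcomes, where $k\ge2$, then these choices make the loss rate $e^{-\Omega(B^k)}$.

### 1.2 System model

Slots are indexed by $m=0,1,\dots$. There are $N\ge1$ queues, each with an integer buffer size $B\ge1$, and a control state $S[m]$ in a finite set.

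The set $\mathcal A$ of actions is finite. Each action $a$ is available in one state $s(a)$, and each state has at least one action. Action $a$ has a real cost $c(a)$ and a finite set $\mathcal E(a)$ of outcomes. Given the past and the action, outcome $e\in\mathcal E(a)$ has probability $p(e)>0$. It specifies the next state and an increment $\xi(e)\in\mathbb Z^N$. The queues evolve as
$$Q_i[m+1]=\min\big(B,\max(0,\,Q_i[m]+\xi_i(e[m]))\big).$$
A slot is *lossy* if this truncation changes some coordinate. A policy $\gamma$ chooses actions as randomized functions of the history. The initial condition is arbitrary.

The control state can hold Markov fading, observed arrivals, a server mode, or the residual length of a transmission. Routing, admission control and priced dropping can be written as actions.

For $A\subseteq\mathcal A$, let $G(A)$ be the directed multigraph whose edges are the outcomes of the actions in $A$ and whose vertices are their endpoints. A *flow* is a vector $x\in\mathbb R_+^{\mathcal A}$ for which the edge weights $x(a)p(e)$ form a circulation. Its *drift* is
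$$\mu(x)=\sum_a x(a)\sum_{e\in\mathcal E(a)}p(e)\xi(e).$$
The flow is *balanced* if $\mu(x)=0$, and it is *on* $A$ if it vanishes outside $A$. We assume throughout:

- **A1:** $G(\mathcal A)$ is strongly connected.
- **A2:** There is a nonzero balanced flow.

### 1.3 A motivational example

A half duplex relay has a data queue and a battery, both of size $B$. It either receives or sends one packet per slot, and changing between the two modes uses one unit of energy. Energy arrives at random and may be declined.

With no energy arrivals the relay can last for about $B$ mode changes, spaced $B$ slots apart. An outage should therefore require a drought of order $B^2$ slots. Section 6.1 confirms that the best loss rate is $e^{-\Theta(B^2)}$, so the required buffer is $\Theta(\sqrt{\log(1/V)})$.

### 1.4 Related work

The square root lower bound is due to Berry and Gallager [2], and a finite buffer version is in [3]. Logarithmic tradeoffs were found by Neely [4, 5]. Huang and Neely [6] obtain backlog $O(\log^2\frac1V)$ for networks with a unique multiplier and a locally polyhedral dual, allowing some dropping. Qu and Varma [7] prove matching bounds for an M/M/1 queue with arrival control. The square root in these works comes from a continuum of rates, which our model excludes. In our single queue example it comes from a cost for changing the rate.

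When actions affect the control state, Neely [8] gives $O(1/V)$ backlog bounds under renewal assumptions. Bhambay, Vasantam and Walton [9] characterize stability.

The closest work concerns vector addition systems over Markov decision processes [10, 11, 12]. It estimates the time until a counter becomes negative, when the counters start at $n$ and have no upper limit. The estimates allow $n$ to be replaced by $n^{1\pm\epsilon}$. Polynomial degrees are studied in [11], and [12] separates systems whose time is below every superpolynomial function from those that can last $2^{n^{1/2-\epsilon}}$ steps. The duality between flows and potentials, and the quadratic role of noise with zero drift, appear there and are used here too. Those results do not give the buffer tradeoff or distinguish the laws $e^{-\Theta(B^k)}$.

The depth in Section 3.3 comes from the decomposition of Karp, Miller and Winograd [13], whose relation to path lengths is studied in [14]. Interleaving strategies at a common state is a standard device for energy games [15]. Letting the controller name a random outcome resembles the reduction in [16]. To our knowledge, the probability estimate for the interleaving (Lemma 5.5) and the classification are new.

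### 1.5 Overview

Section 2 states the problem and the main theorem. Section 3 defines the two indices that determine the law. Sections 4 and 5 prove the lower and upper bounds. Section 6 combines them and shows that every law occurs. Section 7 treats the average queue length.

## 2 Problem formulation

The minimum average cost compatible with zero drift is
$$c^*=\min\Big\{\sum_a c(a)x(a): x\text{ is a balanced flow},\ \sum_a x(a)=1\Big\}.\tag{1}$$

The *frequency* of a type of slot is $\limsup_T\frac1T\mathbb E[\text{number of such slots before }T]$. Let $\overline L(\gamma)$ be the frequency of lossy slots, and let $\overline C(\gamma)$ be the corresponding upper limit of the expected average cost. Define
$$V(\gamma)=\max\{\overline C(\gamma)-c^*,\ \overline L(\gamma)\},\qquad V^*(B)=\inf_\gamma V(\gamma).$$
The tradeoff curve is $B^*(V)=\min\{B\ge1:V^*(B)\le V\}$.

**Theorem 2.1.** Assume A1 and A2, and let $\ell$ and $\kappa$ be the indices defined in Section 3. Exactly one of the following cases holds.

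| Case | Condition | $V^*(B)$ as $B\to\infty$ | $B^*(V)$ as $V\downarrow0$ |
|---|---|---|---|
| 1 | $\ell>2N$, $\kappa=\infty$ | eventually $0$ | $\Theta(1)$ |
| 2 | $\ell>2N$, $1\le\kappa\le N$ | $e^{-\Theta(B^\kappa)}$ | $\Theta\big((\log\frac1V)^{1/\kappa}\big)$ |
| 3 | $1\le\ell\le2N$ | $\Theta(B^{-\ell})$ | $\Theta(V^{-1/\ell})$ |

For every $N$, each of these $3N+1$ laws is attained by some system with $N$ queues.

Below, $K$ denotes a positive constant that depends only on the system and may change from line to line. The constants in $O$, $\Omega$ and $\Theta$ also depend only on the system. We write $|\cdot|$ for the Euclidean norm and put $p_0=\min_e p(e)$.

## 3 Asymptotic analysis: preliminaries

A nonempty set $C\subseteq\mathcal A$ is a *component* if $G(C)$ is strongly connected. If every edge of $G(A)$ lies on a cycle, then $A$ splits into components with disjoint state sets. This holds for the support of any flow.

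The *displacement* of a walk is the sum of its increments. For a graph $G$, let $W(G)$ be the linear span of the displacements of its closed walks. We write $W(C)$ for $W(G(C))$.

### 3.1 Potentials and bad slots

A *potential* is a function $\phi(s,q)=u\cdot q+h(s)$. For an edge $e$ from $s$ to $s'$ and an action $a$, put
$$\Delta\phi(e)=u\cdot\xi(e)+h(s')-h(s),\qquad \Delta\phi(a)=\sum_{e\in\mathcal E(a)}p(e)\Delta\phi(e).$$

We use strict complementarity for linear programs, and the following form of Tucker's lemma [17]. Given finitely many vectors $v_i$, let $I$ be the set of indices that have positive weight in some relation $\sum x_iv_i=0$ with $x\ge0$. Then some linear functional is zero on $v_i$ for $i\in I$ and at least $1$ on the other vectors.

Let $\mathcal A_1$ be the union of the supports of the optimal flows in (1). A slot is *bad* if it is lossy or its action is outside $\mathcal A_1$. Let $\beta$ be the frequency of bad slots.

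**Lemma 3.1.** For every $B$ and every policy, $\beta/K\le V(\gamma)\le K\beta$.

*Proof.* Strict complementarity for (1) gives a potential $\phi$ such that $r(a)=c(a)-c^*+\Delta\phi(a)$ is zero on $\mathcal A_1$ and positive elsewhere. The sum of $\Delta\phi(e[m])$ over $m<T$ differs from $\phi(S[T],Q[T])-\phi(S[0],Q[0])$ by at most $K$ per lossy slot. Hence the upper limit of the expected average of $r$ differs from $\overline C-c^*$ by at most $K\overline L$. Both inequalities follow. ∎

### 3.2 The index $\ell$

We build a tree whose nodes are components. Each node $C$ has a subset $C^+$, and the children of $C$ are the components into which $C^+$ splits.

The root, at level $0$, is $\mathcal A$, and $\mathcal A^+=\mathcal A_1$. Once $C^+$ is defined, call $a\in C^+$ *quiet* if every potential with zero mean increment under all actions of $C^+$ has zero increment on every outcome of $a$. For a child $D$ of $C$, let $D^+$ be the union of the supports of the balanced flows on the quiet actions of $D$.

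The nodes at level $j$ have disjoint state sets. Let $\mathcal A_j$ be their union, and define
$$\ell=\sup\{j:\mathcal A_j\ne\emptyset\}\ge1.$$
Theorem 2.1 needs only the levels up to $2N+1$, which can be found by linear programming.

**Lemma 3.2.** For a node $C$, the drifts of the flows on $C^+$ form a linear space $L(C)$. Let $P$ be the orthogonal projection onto it. There is a function $H$ such that
$$Z(s,q)=(I-P)q+H(s)$$
has zero mean increment under each action of $C^+$. For every child $D$, it has zero increment on each edge of $G(D^+)$.

*Proof.* Some balanced flow has support exactly $C^+$. Adding a large multiple of it turns any signed solution of the flow equations on $C^+$ into a flow with the same drift. So $L(C)$ is linear.

If $u\perp L(C)$, the functional $x\mapsto u\cdot\mu(x)$ vanishes on all signed solutions. It is therefore a linear combination of the flow equations. Equivalently, some potential $u\cdot q+h(s)$ has zero mean increment on $C^+$. Apply this to each row of $I-P$. The last assertion holds because the actions of $D^+$ are quiet. ∎

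A component $C\subseteq\mathcal A_1$ is a *core* if every vector in $W(C)$ is the drift of a flow on $C$.

**Lemma 3.3.** If $\ell>2N$, there is a core.

*Proof.* Take a branch $C_1\supseteq\dots\supseteq C_{2N+1}$ of the tree. Then
$$W(C_{j+2})\subseteq L(C_j)\subseteq W(C_j).$$
The first inclusion holds because the function $Z$ of the node $C_j$ is constant along walks in $G(C_{j+2})$. The second holds because a circulation decomposes into cycles.

If $W(C_{j+2})=W(C_j)$ for some $j$, then $C_j$ is a core. Otherwise the dimensions of $W(C_1),W(C_3),\dots,W(C_{2N+1})$ strictly decrease. Then $W(C_{2N+1})=\{0\}$, and $C_{2N+1}$ is a core. ∎

### 3.3 The index $\kappa$

Let $G$ be a strongly connected subgraph of $G(\mathcal A)$. We now ignore probabilities. Let $G'$ consist of the edges that have positive weight in some nonnegative circulation on $G$ with zero total displacement. Then $G'$ is a disjoint union of strongly connected *pieces*.

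We define the *depth* $d_G(e)$ recursively. If $G'=G$, all depths are infinite. Otherwise an edge outside $G'$ has depth $1$, and an edge in a piece $G_i$ has depth $1+d_{G_i}(e)$.

**Lemma 3.4.**

(a) A finite depth is at most $N$. An edge of infinite depth lies on a closed walk of zero displacement. If all depths are infinite, one such walk uses every edge.

(b) A walk in $G$ whose running displacement stays in a cube of side $B\ge1$ uses an edge of finite depth $d$ at most $KB^d$ times.

(c) Let $1\le k\le N$ and $d_G(e)\ge k$. For each integer $b\ge1$ there is a closed walk of length at most $Kb^{k-1}$ that uses $e$ at least $b^{k-1}$ times. Its running displacement is at most $Kb$, and its total displacement does not depend on $b$.

*Proof.* The increments are integers, so there is an integer circulation $y$ with zero displacement and support $G'$. If $G'=G$, an Euler tour of $y$ is a closed walk of zero displacement through all edges. Recursion gives the claims on infinite depth.

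If $G'\ne G$, Tucker's lemma gives a potential with $\Delta\phi=0$ on $G'$ and $\Delta\phi\ge1$ on the other edges. Its vector $u$ is orthogonal to each $W(G_i)$ but not to $W(G)$. By induction, finite depths are at most $\dim W(G)$. This proves (a).

Along the walk in (b), $\phi$ varies by at most $KB$. So the walk uses at most $KB$ edges outside $G'$, and between these it stays in one piece. Induction proves (b).

For (c), if the depth is infinite, repeat a closed walk of zero displacement. If $k=1$, take any cycle through $e$. Otherwise induction on $k$ gives a walk $w$ for $k-1$ in the piece containing $e$. Its total displacement $v$ does not depend on $b$.

Subtract the edge counts of the walk $w$ for $b=1$ from a large multiple of $y$. Euler tours of the result are fixed closed walks $w_1,\dots,w_r$, one in each piece, whose displacements sum to $-v$. Now take a fixed closed walk through all vertices of $G$. Splice into it $b$ copies of $w$ and $b$ copies of each $w_i$. The spliced displacements cancel, and the other bounds follow from those for $w$. ∎

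A *pattern* $\sigma$ on a component $C$ assigns to each $a\in C$ either an outcome $\sigma(a)\in\mathcal E(a)$, called a *frozen* edge, or the symbol $*$. The graph $G_\sigma$ is obtained from $G(C)$ by deleting the other outcomes of each action that has a frozen edge. The pattern that assigns $*$ to every action is denoted by $\sigma_0$.

A *closed class* of $G_\sigma$ is a maximal strongly connected subgraph that no edge leaves. A closed class is reachable from every state. If $\sigma\ne\sigma_0$, each closed class contains a frozen edge, since otherwise it would be closed in $G(C)$ and so equal to $G(C)$.

Put $\kappa(C)=1$ if $G(C)$ has an edge of finite depth. Otherwise put
$$\kappa(C)=\min_{\sigma\ne\sigma_0}\ \min_{\Gamma\text{ closed class of }G_\sigma}\ \max_{e\in\Gamma\text{ frozen}}d_\Gamma(e).\tag{2}$$
Let $\kappa$ be the maximum of $\kappa(C)$ over all components $C\subseteq\mathcal A_1$, whether or not they are nodes of the tree. Then $\kappa\in\{1,\dots,N,\infty\}$. Given $\mathcal A_1$, it depends only on which outcomes are possible, and not on their probabilities.

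## 4 Asymptotic lower bounds

**Lemma 4.1.** If $\kappa<\infty$, then $V^*(B)\ge e^{-KB^\kappa}$ for all $B\ge1$.

*Proof.* Fix a policy. For $A\subseteq\mathcal A_1$, let $\beta(A)$ be the frequency of slots that are lossy or use an action outside $A$. We show that every nonempty $A$ contains an action $a$ with
$$\beta(A\setminus\{a\})\le e^{KB^\kappa}\beta(A).\tag{3}$$
Since $\beta(\mathcal A_1)=\beta$ and $\beta(\emptyset)=1$, iteration and Lemma 3.1 then finish the proof.

We first find a set $F\subseteq A$, a prescribed outcome for each action of $F$, an action $a\in F$, and an integer $M\le KB^\kappa$ with the following property.

> Consider consecutive slots, none of them lossy, that use only actions of $A$ and begin with $a$. If every use of $F$ among them has its prescribed outcome, then there are at most $M$ such uses.

If an outcome of some $a\in A$ lies on no cycle of $G(A)$, take $F=\{a\}$ with that outcome and $M=1$. Otherwise $A$ splits into components. Choose one, $C$. A walk in $G(A)$ that starts in $G(C)$ stays there.

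If $G(C)$ has an edge of finite depth, it has one of depth $1$. Prescribe that edge alone and use Lemma 3.4(b). In the remaining case, take $\sigma$ and $\Gamma$ attaining (2). Prescribe the frozen edges of $\sigma$, and choose $a$ whose frozen edge lies in $\Gamma$. The walk then stays in $\Gamma$, whose frozen edges have depth at most $\kappa$. Lemma 3.4(b) again gives the property.

Let $\tau_1,\tau_2,\dots$ be the successive slots that use $F$, with $\tau_n=\infty$ if there are fewer than $n$ uses. Fix $T$. Call $n$ *selected* if $\tau_n<T$ and the action at $\tau_n$ is $a$. Call it *adverse* if, in addition, every finite slot among $\tau_n,\dots,\tau_{n+M}$ has its prescribed outcome. Successive conditioning gives
$$\Pr\{n\text{ is adverse}\}\ge p_0^{M+1}\Pr\{n\text{ is selected}\}.$$

At most $M$ adverse indices have $\tau_{n+M}\ge T$. For every other adverse $n$, the interval $[\tau_n,\tau_{n+M}]$ contains a slot counted by $\beta(A)$. A slot lies in at most $M+1$ such intervals. So the frequency of $a$ is at most $(M+1)p_0^{-M-1}\beta(A)$, which gives (3). ∎

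For $j\ge1$, let $f_j$ be the frequency of slots that are lossy or use an action outside $\mathcal A_j$, and put $f_0=0$. Let $\rho(R)$ be the frequency of slots with $\|Q[m]\|_\infty>R$.

**Lemma 4.2.** For every policy, every $1\le j\le2N$ and every $R\ge1$,
$$f_{j+1}\le K\big(R^2f_{j-1}+Rf_j+\rho(R)\big).\tag{4}$$
Consequently, if $\ell\le2N$, then $V^*(B)\ge B^{-\ell}/K$ for all $B\ge1$.

*Proof.* For a node $C$, a potential $\phi$ and $n\in\{1,2\}$, we use the test function
$$\Psi(s,q)=\mathbb I\{s\text{ is a state of }C\}\,R^n g\big(\phi(s,q)/R\big).$$
Here $g$ is smooth with compact support. It equals $y^n$ on a fixed interval that contains $\phi(s,q)/R$ whenever $\|q\|_\infty\le R+\max_e\|\xi(e)\|_\infty$. Since $\Psi$ is bounded, its expected average increment tends to zero.

We bound the increments before truncation. Truncation adds $O(R^{n-1})$ in each lossy slot.

*Actions that are not quiet.* Let $C$ be at level $j-1$ and let $a_0\in C^+$ not be quiet. Choose $\phi$ with zero mean increment on $C^+$ and a nonzero increment on some outcome of $a_0$. Take $n=2$.

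- An action outside $\mathcal A_{j-1}$ changes $\Psi$ by $O(R^2)$. There are none if $j=1$.
- An action in $\mathcal A_{j-1}\setminus C$ does not change $\Psi$.
- An action in $C\setminus C^+$ is outside $\mathcal A_j$ and changes $\Psi$ by $O(R)$.
- For an action in $C^+$ with $\|Q\|_\infty\le R$, the conditional mean change is the variance of $\Delta\phi(e)$. This is nonnegative, and it is positive for $a_0$.
- For an action in $C^+$ with $\|Q\|_\infty>R$, the conditional mean change is at least $-K$, because the first order Taylor term has mean zero.

Summing over slots bounds the frequency of $a_0$ by the right side of (4).

*Quiet actions outside $\mathcal A_{j+1}$.* Let $D$ be at level $j$. By Tucker's lemma, some potential has $\Delta\phi(a)=0$ on $D^+$ and $\Delta\phi(a)\ge1$ on the other quiet actions of $D$. Use $\Psi$ for the node $D$ with $n=1$.

Actions outside $\mathcal A_j$ change $\Psi$ by $O(R)$. Those in $\mathcal A_j\setminus D$ do not change it, and those in $D$ change it by $O(1)$. For a quiet action of $D$ with $\|Q\|_\infty\le R$, the conditional mean change is $\Delta\phi(a)$. Together with the bound for actions that are not quiet, this bounds the frequency of $D\setminus D^+$ by the right side of (4). Summing over the nodes proves (4).

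Finally take $R=B$, so that $\rho(R)=0$. Induction gives $f_{j+1}\le KB^j\beta$. Since $f_{\ell+1}=1$, Lemma 3.1 gives the last assertion. ∎

## 5 Asymptotic upper bounds

The rules in this section observe control states and outcomes, but not the truncated queue lengths. We write $X$ for the running displacement.

### 5.1 Sessions and steering

A *session* is a rule that starts in any control state and ends at a bounded stopping time $\tau\ge1$. A *trip* to a component plays uniformly random actions until it reaches a state of that component. By A1 its mean length is at most $K$.

**Lemma 5.1.**

(a) Suppose that, from every initial state, a session keeps $|X|\le R$, has mean length at least $\Lambda$, and uses on average at most $R$ actions outside $\mathcal A_1$. Then $V^*(B)\le KB/\Lambda$ for $B\ge2R$.

(b) Let $C\subseteq\mathcal A_1$ be a component, let $R$ be sufficiently large, and let $0<\delta\le1$. Suppose that every walk in $G(C)$ with displacement $|X|\le R$ can be continued by a *round* of bounded positive length that uses only $C$, keeps $|X|=O(R)$, and ends with $|X|\le R$ except with probability $\delta$. Then $V^*(B)\le KB\delta$ for $B\ge KR$.

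*Proof.* (a) The point $Y=R\mathbf 1+X$ stays in $[0,B]^N$. The distance $\|Q-Y\|_1$ starts at most $NB$, never increases, and falls by at least $1$ in each lossy slot. So a session has at most $NB$ lossy slots.

Repeat the session, and let $\nu$ be the number begun before $T$. Conditioning at their starts gives $\Lambda\,\mathbb E\nu\le T+\max\tau$. The expected number of bad slots before $T$ is at most $(NB+R)\mathbb E\nu$. Apply Lemma 3.1.

(b) Make a trip to $C$, and end the session if it has not arrived within $R$ slots. It arrives with probability at least $1/2$. Measure $X$ from the arrival, and play rounds until one fails or $\lceil1/\delta\rceil$ have been played. The mean length is $\Omega(1/\delta)$, so (a) applies. ∎

**Lemma 5.2.** Suppose $A$ splits into components and the drifts of the flows on $A$ form a linear space $L$. There are finitely many stationary randomized rules, each irreducible on one of these components, with mean drifts $v_i$ such that every $v\in L$ can be written as
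$$v=\sum_i t_iv_i,\qquad 0\le t_i\le K|v|.$$
Running rule $i$ for $\lfloor t_i\rfloor$ slots gives displacement $t_iv_i+O(1)$ plus a sum of bounded martingale differences.

*Proof.* Let $x_0$ be a flow with support $A$. Let $v$ be a basis vector of $L$ or its negative. Adding $x_0$ to a flow of drift $v-\mu(x_0)$ gives a flow with support $A$ and drift $v$. On each component, choose actions with probabilities proportional to this flow. The resulting chain is irreducible, and its stationary action frequencies are the normalized restriction of the flow. This gives the representation. The last assertion follows from the Poisson equation for a finite irreducible chain. ∎

To *steer by* $v$ is to run these rules in turn for these durations.

**Lemma 5.3.** If there is a core, then $V^*(B)\le e^{-\Omega(B)}$.

*Proof.* Let $C$ be a core and let $P$ project onto $W(C)$. Any walk in $G(C)$ can be closed with boundedly many edges, so $(I-P)X=O(1)$.

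A round plays one action of $C$ and then steers by $-PX$. If it starts with $|X|\le R$, it lasts $O(R)$ slots. By Azuma's inequality it ends with $|X|\le R$ except with probability $Ke^{-R/K}$. Apply Lemma 5.1(b) with $R$ proportional to $B$. ∎

### 5.2 The polynomial laws

**Lemma 5.4.** If $\ell\le2N$, then $V^*(B)=O(B^{-\ell})$.

*Proof.* Take a branch $\mathcal A=C_0\supseteq\dots\supseteq C_\ell$ and a large integer $b$. For $j=\ell,\dots,0$ we construct a *$j$-session* of bounded length. It starts in any state of $C_j$, uses only $C_j$, and has these properties:

- **S1:** $|X|\le Kb$ throughout.
- **S2:** The mean number of actions outside $C_j^+$ is at most $Kb$.
- **S3:** The mean length is at least $b^{\ell-j+1}/K$.

Lemma 5.1(a), applied to the $0$-session with $b$ proportional to $B$, then proves the result.

An $\ell$-session plays any $b$ actions of $C_\ell$. For $j<\ell$, write $C=C_j$ and $D=C_{j+1}$, and take $P$ and $Z$ from Lemma 3.2. Trips now use only actions of $C$. A $j$-session repeats the following round:

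1. Make a trip to $D$.
2. Run a $(j+1)$-session.
3. Steer by $-PX$ using $C^+$, with a trip to the appropriate child before each stationary rule.

It stops when the trips have taken $b$ slots in total, when a round ends with $|X|>b$, or after $n=\lfloor\epsilon b\rfloor$ rounds. The constant $\epsilon\in(0,1)$ is chosen below.

The stopping rule and S1 for $j+1$ give $|X|\le Kb$ at the start of step 3. So steering takes at most $Kb$ slots, and S1 holds. Let $\theta$ be the total trip time. Then $\mathbb E\theta\le Kn$. Only trips use actions outside $C^+$, which gives S2.

For S3 we bound the two parts of $X$. Let $M_i$ be the martingale term in the steering of round $i$, so that $\mathbb E|M_i|^2\le Kb$. At the end of that round,
$$|PX|\le K(1+\theta)+|M_i|.$$

The increments of $Z(S,X)$ outside trips form a martingale $M'$. They are bounded, and they vanish under actions of $D^+$. By S2 for $j+1$ and the bound on the steering time, the expected quadratic variation of $M'$ is at most $Knb$. Hence, at the end of every completed round,
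$$|X|\le K(1+\theta)+\max_i|M_i|+\max_m|M'[m]|,\tag{5}$$
where we take $K\ge1$.

By the inequalities of Markov, Chebyshev and Doob, the right side of (5) exceeds $b$ with probability at most $Kn/b$ for large $b$. This constant does not depend on $\epsilon$. For small $\epsilon$, all $n$ rounds are therefore completed with probability at least $1/2$.

The expected number of $(j+1)$-sessions begun is thus at least $n/2$. Each runs to its own end and has conditional mean length at least $b^{\ell-j}/K$. This gives S3. ∎

### 5.3 Roots of the logarithm and bounded buffers

Let $C=\{a_1,\dots,a_n\}$ be a component, and write a pattern as $(\sigma_1,\dots,\sigma_n)$. Order the patterns lexicographically, with $*$ first in each position. The first pattern is $\sigma_0$.

**Lemma 5.5.** Suppose that for each pattern $\sigma$ and each state of $C$, an infinite walk in $G_\sigma$ from that state is given. From any state of $C$ there is a rule, using only $C$, with the following properties.

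(a) The outcomes of the first $T$ slots are always an interleaving of initial segments of the given walks, one walk for each pattern.

(b) Let the segment of $\sigma$ have $n_\sigma$ edges, of which $m_\sigma$ are frozen edges of $\sigma$. For $t>0$, except with probability $Ke^{-t^2/(2T)}$,
$$p_0m_\sigma\le\sum_{\sigma'<\sigma}n_{\sigma'}+nt\qquad\text{for all }\sigma.\tag{6}$$

*Proof.* We attach a *thread* to each prefix $(\sigma_1,\dots,\sigma_i)$, $0\le i\le n$. A thread can be started in any state and builds a walk in $G(C)$ one edge at a time. It requests an action available in its current state, and keeps this request until it is advanced. We require the following.

- If it requests $a_j$ with $j\le i$, it also names an outcome, and only that outcome can advance it. The named outcome is $\sigma_j$ if $\sigma_j\ne*$.
- If it requests $a_j$ with $j>i$, any outcome of $a_j$ can advance it.

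For $i=n$, the thread follows the given walk of its pattern.

Now let $\alpha$ be a prefix of length $i-1$. Its subthreads are $(\alpha,*)$ and $(\alpha,e)$ for $e\in\mathcal E(a_i)$. To start $\alpha$ in state $s$, start $(\alpha,*)$ in $s$ and the other subthreads in $s(a_i)$. At most one subthread will ever be away from $s(a_i)$. The state of $\alpha$ is the state of that subthread, or $s(a_i)$ if there is none. Thread $\alpha$ acts as follows.

1. If a subthread is away from $s(a_i)$, copy its request and pass the outcome to it.
2. Otherwise, if some subthread requests an action other than $a_i$, do the same with the first such subthread.
3. Otherwise all subthreads request $a_i$. Request $a_i$. Pass its outcome $e$ to $(\alpha,*)$ if that subthread named $e$, and to $(\alpha,e)$ if not.

These steps preserve the condition on the states. In steps 1 and 2 the request is not $a_i$, so the two requirements are inherited from the subthread. In step 3 every outcome is accepted. The thread of the empty prefix accepts all outcomes and is the desired rule. Each slot advances exactly one full pattern, which proves (a).

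In each slot exactly one thread uses step 3. This thread, and the outcome named by its $*$ subthread, are known before the outcome is drawn. Let $U_\alpha$ count the slots in which $\alpha$ uses step 3, and let $U^*_\alpha$ count those that advance $(\alpha,*)$. Then $U^*_\alpha-p_0U_\alpha$ is a submartingale with increments bounded by $1$. By Azuma's inequality, except with the stated probability, at time $T$ we have
$$p_0U_\alpha\le U^*_\alpha+t\qquad\text{for all }\alpha.$$

Fix $\sigma$ and an index $i$ with $\sigma_i\ne*$, and put $\alpha=(\sigma_1,\dots,\sigma_{i-1})$. The segment of $\sigma$ uses $a_i$ at most $U_\alpha$ times. Also, $U^*_\alpha$ is at most the sum of $n_{\sigma'}$ over the patterns $\sigma'$ that begin with $(\alpha,*)$. These patterns precede $\sigma$, and they form disjoint sets for different such $i$. Summing over $i$ gives (6). ∎

**Lemma 5.6.** If $\kappa=\infty$, then $V^*(B)=0$ for all large $B$. If $2\le\kappa\le N$, then $V^*(B)\le e^{-\Omega(B^\kappa)}$.

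*Proof.* Choose $C\subseteq\mathcal A_1$ with $\kappa(C)=\kappa$. All depths in $G(C)$ are infinite, so a closed walk $w_0$ of zero displacement uses every edge.

Suppose $\kappa=\infty$. Let the walk of $\sigma_0$ repeat $w_0$. Let the walk of every other pattern enter a closed class and repeat a closed walk of zero displacement there, which exists by (2) and Lemma 3.4(a). After a trip to $C$, Lemma 5.5(a) keeps the displacement bounded forever. For large $B$, the argument of Lemma 5.1(a) allows at most $NB$ further lossy slots. So $\beta=0$.

Now let $2\le\kappa\le N$, and let $b$ be a large integer. A round runs the rule of Lemma 5.5 afresh for $T=b^\kappa$ slots, with the following walks.

*Walks for $\sigma\ne\sigma_0$.* A closed class reachable from the initial state has a frozen edge of depth at least $\kappa$. Go by a shortest path to the closed walk given by Lemma 3.4(c) with $k=\kappa$, and repeat that walk. At most $b$ copies fit in $T$ steps, and each has bounded total displacement. So the running displacement is at most $Kb$. Counting complete copies also gives
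$$n_\sigma\le K(m_\sigma+b^{\kappa-1}).\tag{7}$$

*The walk for $\sigma_0$.* The displacements of closed walks in $G(C)$ form a subgroup of $\mathbb Z^N$. Indeed, closed walks can be joined through $w_0$. A displacement is negated by subtracting its edge counts from a large multiple of those of $w_0$ and taking an Euler tour.

The displacement $X$ at the start of the round is within $O(1)$ of this subgroup. Using a basis of the subgroup, we obtain from any state a closed walk of length at most $K(1+|X|)$ with displacement $-X+O(1)$. The walk of $\sigma_0$ follows this repair walk and then repeats $w_0$.

If the repair walk is completed during the round, the round ends with $|X|\le K_1b$, where $K_1$ does not depend on the initial $X$. Put $R=K_1b$. A round that starts with $|X|\le R$ keeps $|X|=O(R)$ in every case.

It remains to show that the repair is completed with high probability. When (6) holds, (7) gives
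$$n_\sigma\le K\Big(\sum_{\sigma'<\sigma}n_{\sigma'}+t+b^{\kappa-1}\Big)\qquad\text{for }\sigma\ne\sigma_0.$$
Induction along the finite list of patterns yields a constant $K_2$ with
$$T=\sum_\sigma n_\sigma\le K_2\big(n_{\sigma_0}+t+b^{\kappa-1}\big).$$
Take $t=T/(2K_2)$. Except with probability $Ke^{-b^\kappa/K}$,
$$n_{\sigma_0}\ge \frac{b^\kappa}{2K_2}-b^{\kappa-1}.$$
Since $\kappa\ge2$, for large $b$ this exceeds the length $O(b)$ of the repair walk. Lemma 5.1(b), with $b$ proportional to $B$, completes the proof. ∎

## 6 Asymptotic characterization of the tradeoff

*Proof of Theorem 2.1.* The three conditions are exclusive and exhaustive. Case 1 follows from Lemma 5.6. In Case 2, the lower bound is Lemma 4.1. The upper bound follows from Lemmas 3.3 and 5.3 if $\kappa=1$, and from Lemma 5.6 otherwise. Case 3 follows from Lemmas 4.2 and 5.4.

The lower bounds hold for all $B\ge1$ and the upper bounds for all large $B$. Inverting them gives the orders of $B^*(V)$.

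It remains to show that every law occurs. A system whose increments are all zero is in Case 1. For the other laws we use $n\le N$ of the queues and leave the rest constant.

The control state is a vector of *gears* $(d_1,\dots,d_n)$. *Move $i$* adds $d_i$ to queue $i$ if $d_i=\pm1$, and adds a fair random sign if $d_i=0$. Move $i+1$ also lets the controller set $d_i$ to any permitted value. No other move changes $d_i$. Both families below satisfy A1.

### 6.1 Examples for Case 2

Let $n=k\le N$. Permit $d_i=\pm1$ for $i<k$, and only $d_k=-1$. The moves are $1,\dots,k$, and all costs are zero. Each move may be made with a harvester switched on, which adds $4$ to queue $k$ with probability $1/2$. The drifts of flows fill $\mathbb R^k$, so A2 holds and $\mathcal A_1=\mathcal A$. For $k=2$ this is the relay of Section 1.3.

In a stretch of slots without harvest or loss, move $k$ occurs at most $B$ times. Move $i$ occurs at most $B$ times between moves of higher index. Such a stretch is therefore shorter than $(B+1)^k$. Each block of $(B+1)^k$ slots thus has a loss with probability at least $2^{-(B+1)^k}$.

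For the upper bound, let $b$ be a multiple of $4$. Let $w_1$ consist of $b$ moves $1$. Let $w_i$ consist of $b$ repetitions of "$w_{i-1}$, then move $i$, reversing $d_{i-1}$". Then $w_i$ changes queue $i$ by $bd_i$, restores the lower queues and gears, and has running displacement $O(b)$.

A round plays $w_k$, with the harvester on until $b/4$ harvests have occurred. It lasts at least $b^k$ slots, so its displacement is zero except with probability $e^{-\Omega(b^k)}$. Lemma 5.1(b) now gives $V^*(B)=e^{-\Theta(B^k)}$.

### 6.2 Examples for Case 3

Given $1\le k\le2N$, write $k=k_1+\dots+k_n$ with $n\le N$ and $k_i\in\{1,2\}$. Permit $d_i\in\{-1,1\}$ if $k_i=1$, and $d_i\in\{-1,0,1\}$ if $k_i=2$. Add a move $n+1$ that only sets $d_n$ and costs $1$. The other moves are free. Equal weights on move $1$ in the gears $\pm1$ give a balanced flow, so A2 holds and $c^*=0$.

Let $\varphi_i$ be the frequency of move $i$. Between slots that are lossy or use move $i+1$, queue $i$ moves monotonically or as a simple random walk in $[0,B]$. Hence $\varphi_i\le KB^{k_i}(\varphi_{i+1}+\overline L)$. Since $\sum_i\varphi_i\ge1$ and $\varphi_{n+1}=\overline C$, we get $V^*(B)=\Omega(B^{-k})$.

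For the upper bound we say when a gear is *due* for a change.

- If $k_i=1$, it is due for reversal when queue $i$ reaches the end towards which it moves.
- If $k_i=2$, gear $0$ is due when the queue is at an end, and is changed to point inwards. A gear $\pm1$ is due when the queue has reached or passed the midpoint, and is changed to $0$.

Always make the lowest move $i$ whose gear is not due, or move $n+1$ if all are due. If $i>1$, use the move to change gear $i-1$. No slot is lossy. By the strong law of large numbers, move $i+1$ occurs once per $\Theta(B^{k_i})$ moves $i$ in the long run. So $\overline C=O(B^{-k})$. This completes the proof of Theorem 2.1. ∎

## 7 Discussion: average queue length

We now also allow $B=\infty$. Let $\overline Q(\gamma)$ be the upper limit of the expected average total queue length. Let $Q^*(V)$ be its infimum over all buffers and policies with $V(\gamma)\le V$.

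**Proposition 7.1.** Under A1 and A2, $Q^*(V)=O(B^*(V))$. In Case 3, also $Q^*(V)=\Omega(V^{-1/(2^\ell-1)})$. Thus $Q^*(V)=O(\log\frac1V)$ if and only if $\ell>2N$, and $Q^*(V)=\Theta(1/V)$ if and only if $\ell=1$.

*Proof.* The upper bound follows from $Q^*(V)\le NB^*(V/2)$ and Theorem 2.1.

Inequality (4) holds for $B=\infty$, since its test functions are bounded. Lemma 3.1 also holds when $\overline Q<\infty$. Indeed, bounded increments give $\mathbb E|Q[T]|^2=O\big(1+\sum_{m\le T}\mathbb E|Q[m]|\big)$, so the boundary term in its proof is $o(T)$.

Let $V(\gamma)\le V\le1$. Put $q=\max(1,\overline Q)$ and $y_j=(V/q)^{2^{1-j}}$. Markov's inequality gives $\rho(R)\le q/R$. Using $R=y_j^{-1/2}$ in (4), induction gives $f_j\le Kqy_j$. Since $f_{\ell+1}=1$, we obtain $q^{2^\ell-1}\ge1/(KV)$. ∎

In Case 3 of [1, Chapter 4], the arrival rate is a corner of the convex service cost. Then $\mathcal A_1$ consists of that single service rate, which is not quiet, so $\ell=1$. This recovers the $\Omega(1/V)$ bound of [1] without its restriction to monotone policies.

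The list in Theorem 2.1 does not carry over to $Q^*$.

**Proposition 7.2.** Some system with three queues satisfies A1 and A2 and has $Q^*(V)=\Theta(\log\log\frac1V)$.

*Proof.* There are two data queues, a battery, and two control states. All costs are zero. In state $i$ the controller may do one of the following.

- *Transfer:* remove one packet from queue $i$ and add two to the other data queue. An optional harvester adds one unit to the battery with probability $1/2$.
- *Discard:* remove one packet from queue $i$.
- *Switch:* change the state and remove one unit from the battery.

A1 is clear. Equal weights on the discards and the transfers without harvester give A2.

From total backlog at most $R\ge1$, a stretch without harvest or loss has at most $R$ switches. The data backlog at most doubles between switches, so the stretch is shorter than some $T_0\le K^R$. For $R=2\overline Q+1$, at least half of the slots in the long run have backlog at most $R$. Hence $\overline L\ge2^{-T_0}/(2T_0)$, which gives the lower bound.

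For the upper bound, take infinite buffers and an integer $n$. After an initial setup, each cycle begins with one packet in the current queue, none in the other, and battery level $n-1$. Stage $j=0,1,\dots$ transfers all $2^j$ packets, harvesting whenever the battery is below $n$, and then switches. If the battery reached $n$, the controller discards all but one packet and the cycle ends. Otherwise the stage fails and the next one begins.

Stage $j$ starts with a battery deficit of at most $j+1$, so it fails with probability at most $Ke^{-2^j/K}$. The length of a cycle and its summed data backlog therefore have bounded means. A loss requires the failure of a stage $j\ge n-1$. Thus $\overline Q\le n+K$ and $\overline L\le Ke^{-2^n/K}$. ∎

## 8 Conclusions

For a finite communicating system with $N$ queues that admits zero mean drift, the tradeoff of buffer size with cost and loss follows one of exactly $3N+1$ laws. The polynomial exponent is the height of a tree obtained by linear programming. The root of the logarithm is determined by how long the system can withstand frozen outcomes.

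The results are order bounds for a fixed system with known statistics. We have not determined the leading constants or treated a continuum of actions. We have also not classified the average queue length, for which Proposition 7.2 shows that further laws occur.
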